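# Sharp Uniform Bounds and Boundary Effects for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

We consider the $L^2$-normalized eigenfunctions $\psi_n$ that diagonalize the Tikhonov problem
$$\min_{u\in H^m[0,1]}\{\lambda|u|_m^2+|f-u|_0^2\},\qquad\lambda>0.$$
We prove that, for every order $m$ and every positive eigenvalue,
$$\|\psi_n\|_\infty=\sqrt{2m},\qquad \|\psi_n^{(j)}\|_\infty=|\psi_n^{(j)}(0)|,\quad j=0,\dots,m-1.$$
The second statement was conjectured by Skorokhodov, who proved it for $m\le2$. It follows that, for every $\lambda$, the worst squared pointwise error over the class $|f|_m\le1$ is largest at the end points, where it is exactly $2m$ times its mean over the interval.

## 1. Introduction

Let $H^k[0,1]$ be the usual Sobolev space, with seminorm
$$|u|_k^2=\int_0^1(u^{(k)}(t))^2\,dt,$$
and let $0=\mu_0=\dots=\mu_{m-1}<\mu_m\le\mu_{m+1}\le\cdots$ be the eigenvalues of
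$$(-1)^m\psi^{(2m)}=\mu\psi,\qquad \psi^{(i)}(0)=\psi^{(i)}(1)=0,\quad i=m,\dots,2m-1.\tag{1}$$
We choose real orthonormal eigenfunctions $\psi_n$. For $n<m$ we take the Legendre polynomials $\sqrt{2n+1}\,P_n(2x-1)$. With $\hat f_n=\int_0^1f\psi_n$, the Tikhonov regularizer of $f$ is
$$f_\lambda=\sum_{n\ge0}\frac{\hat f_n}{1+\lambda\mu_n}\,\psi_n.\tag{2}$$

Rice and Rosenblatt [9] showed that the end points can dominate the bias of a cubic smoothing spline. Utreras [13] obtained corresponding convergence rates for $f_\lambda$ and arbitrary $m$. His argument needs the boundary values $\psi_n^{(j)}(0)$ and $\psi_n^{(j)}(1)$, which he controls by the following estimate [13, Lemmas 4 and 6].

**Theorem 1** (Utreras). *There are constants $A_0,\dots,A_m$, depending only on $m$, such that*
$$\|\psi_n^{(j)}\|_\infty\le A_j\,\mu_n^{j/2m},\qquad n\ge m,\quad j=0,\dots,m.\tag{3}$$

The proof rests on a theorem of Stone [11] and gives no information on the size of $A_j$. We ask how large these constants really are, and by what factor the error at an end point exceeds the average error. The answers are $A_0=\sqrt{2m}$ and, for the worst squared pointwise error with exact data, the factor $2m$. We also determine $A_1,\dots,A_{m-1}$ within a factor $4m^{3/2}$, which is enough to find their exponential rate of growth in $m$.

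The main step is to show that, for $j<m$, nothing is lost when a boundary value is replaced by the uniform norm. Skorokhodov [10, conjecture (30)] was led to an equivalent statement by the Landau–Kolmogorov problem in $L^2$. He proved it for $m=1,2$ and gave numerical evidence for higher orders. We know of no earlier proof for any $m\ge3$. The boundary value $|\psi_n(0)|$ itself comes from an integral identity that, for $m=2$, goes back to Rayleigh [8, Chap. VIII]. The difficulty is the inequality at interior points.

For second order equations one would prove that successive extrema are monotone, as in Sonin's theorem [12, §7.31]. This fails already for $m=2$. For large $n$ the rescaled eigenfunction is then close to $\pm(e^{-x}+\cos x-\sin x)$, whose first extrema have moduli approximately $2$, $1.32$, $1.42$.

Instead we express a Wronskian as a generating function for walks of particles on a cycle, and compare walks by an injection. The link between determinants and noncolliding particles is due to Karlin and McGregor [5]. The injection is a form of the path switching used for dimer coverings (see [1]). Switching after folding a single configuration along an axis also appears in [4], for correlation inequalities.

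Section 2 contains the combinatorial inequality, and Section 3 turns it into a maximum principle. In Section 4 we obtain the bounds for the eigenfunctions, and in Section 5 we apply them to regularization. For $m=1$ we have $\psi_n=\sqrt2\cos n\pi x$, $n\ge1$, and the assertions of the abstract are elementary. **From now on $m\ge2$.**

## 2. Walks on a Cycle

Identify $\mathbb Z_{2m}$ with $\{0,\dots,2m-1\}$. For a subset $S$, let $S^c$ be its complement and $\Sigma S$ the sum of its elements. A *move* $S\to S'$ replaces one element $i\in S$ by $i+1$ (mod $2m$), provided $i+1\notin S$. Let $N_r(S,S')$ be the number of walks of $r$ moves from $S$ to $S'$, and put
$$G_t(S,S')=\sum_{r\ge0}N_r(S,S')\frac{t^r}{r!}.$$
Taking complements reverses a move, and every move changes the parity of $\Sigma S$. Hence
$$G_t(S,S')=G_t(S'^c,S^c),\qquad G_{-t}(S,S')=(-1)^{\Sigma S+\Sigma S'}G_t(S,S').\tag{4}$$
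Moreover,
$$G_t(S,S')>0\qquad\text{if }t>0\text{ and }0<|S|=|S'|<2m.\tag{5}$$
Indeed, the elements of $S$ can be gathered into a block behind one of them. The block can be carried to any position, and its elements can then be sent to their destinations, the front one first.

Given an integer $j$, we fold the cycle into the $m$ disjoint pairs
$$Q_i=\{j-i,\ j+1+i\}\subset\mathbb Z_{2m},\qquad i=0,\dots,m-1.\tag{6}$$
The next lemma compares the insertion of $Q_0$ during a walk with the insertion of a pair at its beginning or end.

**Lemma 2.** *Let $B,C\subset\mathbb Z_{2m}$ with $|B|=m-1$ and $|C|=m+1$. For $s,t>0$,*
$$2\sum_{S\cap Q_0=\emptyset}G_s(B,S)\,G_t(S\cup Q_0,C)<\sum_{i:\,Q_i\cap B=\emptyset}G_{s+t}(B\cup Q_i,C)+\sum_{i:\,Q_i\subset C}G_{s+t}(B,C\setminus Q_i).\tag{7}$$

*Proof.* We compare the coefficients of $s^pt^q/(p!\,q!)$. Put $r=p+q+1$. A *history* is a sequence $S_0,\dots,S_r$ such that $S_k\to S_{k+1}$ for all $k\ne p$. Call it *regular* if $S_{p+1}=S_p$, and *singular* if $S_p\cap Q_0=\emptyset$ and $S_{p+1}=S_p\cup Q_0$.

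The coefficient on the left is twice the number of singular histories from $B$ to $C$. The coefficient on the right counts the regular histories from some $B\cup Q_i$ to $C$, or from $B$ to some $C\setminus Q_i$. We shall assign two of these to each singular history, using none of them twice.

*Step 1: the graph of a history.* Write a set $S$ as a word with positions $i=0,\dots,m-1$. Its $i$th letter is $0$, $1$, $\alpha$, or $\beta$ according as $S\cap Q_i$ is $\emptyset$, $Q_i$, $\{j+1+i\}$, or $\{j-i\}$. The possible moves are $\beta\to\alpha$ in position $0$, $\alpha\to\beta$ in position $m-1$, and the following changes in two adjacent positions:
$$\alpha d\to d\alpha,\qquad d\beta\to\beta d,\qquad \alpha\beta\to d\bar d,\qquad d\bar d\to\beta\alpha.\tag{8}$$
Here $d\in\{0,1\}$ is arbitrary and $\bar d=1-d$.

Take a singular history and replace every digit $0$ or $1$ by a star. We call the result its *pattern*. A move alters the starred word in exactly the positions that it involves. Thus the pattern determines the kind and the place of every move.

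Form a graph $\Gamma$ whose vertices are the stars, with $(k,i)$ denoting a star in position $i$ of word $k$. For each step from $k$ to $k+1$, including $k=p$, draw the following edges.

- A *straight* edge joins each surviving star of word $k$ to its place in word $k+1$. This is the same position, except for the star displaced by one of the first two moves in (8).
- A *bent* edge joins the two stars created by the third move in (8), or the two stars removed by the fourth.

Parallel edges are allowed. A vertex $(k,i)$ has exactly one *earlier* edge, from the preceding step, if $k>0$. It has exactly one *later* edge, from the following step, if $k<r$. Let $e$ be the straight edge between $(p,0)$ and $(p+1,0)$.

An assignment of digits to the vertices *satisfies* a straight edge if the digits at its ends agree, and a bent edge if they differ. By (8), the regular histories with our pattern are exactly the assignments that satisfy all edges. The singular history satisfies every edge except $e$, and it has $0$ at $(p,0)$ and $1$ at $(p+1,0)$.

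*Step 2: the component of $e$.* At a vertex with digit $1$, call the earlier edge the entrance and the later edge the exit. At a vertex with digit $0$, interchange these names. Every satisfied edge is then the exit of one of its ends and the entrance of the other. The edge $e$ is the entrance of both of its ends.

Start from each end of $e$ and follow the exits. Since no vertex has two entrances, the two paths neither meet nor repeat a vertex. Each stops at a vertex without an exit. This is either a vertex $(0,i)$ with digit $0$, in which case $Q_i\cap B=\emptyset$, or a vertex $(r,i)$ with digit $1$, in which case $Q_i\subset C$. Each path is a component of $\Gamma-e$. Its last vertex is its only vertex in word $0$ or word $r$, because such vertices have degree one in $\Gamma$.

*Step 3: switching.* Choose one of the two paths and complement all of its digits. The edge $e$ becomes satisfied, and all other edges remain so. We obtain a regular history, from $B\cup Q_i$ to $C$ in the first case and from $B$ to $C\setminus Q_i$ in the second.

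The new history has the same pattern, so it determines $\Gamma$. Its first and last sets determine the last vertex of the chosen path, and the path is the component of that vertex in $\Gamma-e$. We can therefore recover both the singular history and the choice of path. This proves the weak inequality between the coefficients.

*Step 4: strictness.* Every regular history produced above has $S_p\cap Q_0=\emptyset$ or $Q_0\subset S_p$. Since $|B|<m$, some $Q_i$ misses $B$. Since $m+1\le2m-1$, some set of $m+1$ elements contains $j$ but not $j+1$. By (5) there is a walk from $B\cup Q_i$ through this set to $C$. For suitable $p,q$ it gives a regular history that has not been used. ∎

## 3. A Maximum Principle for Wronskians

Let $V$ be the $2m$-dimensional space of real solutions of $y^{(2m)}=(-1)^my$. Differentiation $D$ is invertible on $V$, so we may write $y_i=D^iy$ for all $i\in\mathbb Z$. Then $y_{i+2m}=(-1)^my_i$. Fix $L>0$ and put
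$$B=\{m+1,\dots,2m-1\},\qquad C=B^c=\{0,\dots,m\}.$$
We first connect this equation with the walks of Section 2.

**Lemma 3.** *Let $u,v\in V$ be linearly independent, and suppose that $u_i$ and $v_i$ vanish at $0$ and $L$ for all $i\in B$. Put $[p,q]=u_pv_q-u_qv_p$. There is a constant $c\ne0$ such that, for $0\le j\le2m-1$ and $0\le x\le L$,*
$$c\,[j,j+1](x)=\sum_{S\cap\{j,j+1\}=\emptyset}G_x(B,S)\,G_{L-x}(S\cup\{j,j+1\},C),\tag{9}$$
*and, for $0\le p<q\le m$,*
$$c\,[p,q](0)=(-1)^{q-p-1}G_L(B\cup\{p,q\},C).\tag{10}$$

*Proof.* Let $\delta_i(x)$ be the functional $y\mapsto y_i(x)$ on $V$. For $S\subset\{0,\dots,2m-1\}$, let $\delta_S(x)$ be the exterior product of the $\delta_i(x)$, $i\in S$, in increasing order. Since $\delta_i'=\delta_{i+1}$, the nonzero form $\Delta=\delta_0\wedge\dots\wedge\delta_{2m-1}$ does not depend on $x$.

If $|S|=m-1$, then
$$\delta_S'=\sum_{S\to S'}\delta_{S'}.$$
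Only the move from $2m-1$ to $0$ needs checking. It produces the factor $(-1)^m$ from the equation and the factor $(-1)^{m-2}$ from reordering, and these cancel. Solving this linear system gives
$$\delta_B(x+t)=\sum_SG_t(B,S)\,\delta_S(x).\tag{11}$$

The form $\Omega=\delta_B(0)\wedge\delta_B(L)$ vanishes whenever one of its arguments is $u$ or $v$. Evaluating on a basis of $V$ that begins with $u,v$, we find
$$\delta_p(x)\wedge\delta_q(x)\wedge\Omega=c'\,[p,q](x)\,\Delta,$$
where $c'$ is independent of $p,q,x$. By (4) and (11), the left side equals
$$\sum_{S,S'}(-1)^{\Sigma B+\Sigma S}G_x(B,S)\,G_{L-x}(B,S')\;(\delta_S\wedge\delta_p\wedge\delta_q\wedge\delta_{S'})(x).$$
A term vanishes unless $S$, $\{p,q\}$, $S'$ partition $\mathbb Z_{2m}$.

For such a partition and $0\le p<q\le2m-1$, we have
$$\delta_p\wedge\delta_q\wedge\delta_{S'}=(-1)^\nu\delta_{S^c},$$
where $\nu$ is the number of elements of $S'$ between $p$ and $q$. This also holds, with $\nu=0$, for $(p,q)=(2m-1,2m)$: there $\delta_{2m}=(-1)^m\delta_0$, and $\delta_{2m-1}$ has to pass $m$ factors. Finally,
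$$\delta_S\wedge\delta_{S^c}=(-1)^{\Sigma S-\binom{m-1}2}\Delta.$$
The signs $(-1)^{\Sigma S}$ cancel. Using (4) once more, we get, with a fixed $c=\pm c'$,
$$c\,[p,q](x)=\sum_{S\cap\{p,q\}=\emptyset}(-1)^\nu G_x(B,S)\,G_{L-x}(S\cup\{p,q\},C).$$
For $q=p+1$ this is (9). Its right side is positive for $0<x<L$ by (5), so $c\ne0$. At $x=0$ only $S=B$ contributes, and $\nu=q-p-1$ if $0\le p<q\le m$. This gives (10). ∎

We now apply both lemmas to a solution with natural boundary conditions and its primitive in $V$.

**Theorem 4.** *Let $y\in V$ be nonzero, with $y_i(0)=y_i(L)=0$ for $i=m,\dots,2m-1$. Put $W_k=y_k^2-y_{k-1}y_{k+1}$. Then, for $0\le j\le m-1$ and $0<x<L$,*
$$0<W_j(x)<y_j(0)^2,\qquad 0<W_{m+j}(x)<y_j(0)^2.\tag{12}$$

*Proof.* Take $u=y$ and $v=y_{-1}$. They satisfy the boundary conditions of Lemma 3. If they were dependent, $y$ would be a nonzero multiple of $e^{\rho x}$ with $\rho\ne0$, contrary to $y_m(0)=0$. We have
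$$[p,q]=y_py_{q-1}-y_qy_{p-1},\qquad [k,k+1]=W_k.$$
As $y_{-1}(0)=0$, formula (10) gives $c\,y(0)^2=G_L(B\cup\{0,1\},C)>0$. Hence $c>0$, and the lower bounds in (12) follow from (9).

Fix $0\le j\le m-1$ and consider the pairs (6). If $Q_i$ meets $B$, then $[j-i,j+1+i](0)=0$. Otherwise $0\le j-i<j+1+i\le m$, and (10) gives
$$c\,[j-i,j+1+i](0)=G_L(B\cup Q_i,C).$$
Since $C=B^c$, the two sums on the right of (7) are equal by (4). Lemma 2, with $s=x$ and $t=L-x$, therefore yields
$$\begin{aligned}
W_j(x)&<\sum_{i=0}^{m-1}[j-i,j+1+i](0)\\
&=\sum_{i=0}^{m-1}\bigl(y_{j-i}\,y_{j+i}-y_{j-i-1}\,y_{j+i+1}\bigr)(0)\\
&=y_j(0)^2-y_{j-m}(0)\,y_{j+m}(0)=y_j(0)^2.
\end{aligned}$$
Replacing $j$ by $m+j$ in (6) only reverses the order of the pairs. The right side of (7) is unchanged, so $W_{m+j}$ has the same upper bound. ∎

## 4. The Behavior of the Eigenfunctions

We can now prove our main result.

**Theorem 5.** *Let $n\ge m\ge2$ and $0\le j\le m-1$. Then*
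$$|\psi_n^{(j)}(x)|<|\psi_n^{(j)}(0)|=|\psi_n^{(j)}(1)|,\qquad0<x<1,\tag{13}$$
$$\|\psi_n^{(m+j)}\|_\infty<\sqrt{\mu_n}\,|\psi_n^{(j)}(0)|,\tag{14}$$
*and*
$$\|\psi_n\|_\infty=|\psi_n(0)|=\sqrt{2m}.\tag{15}$$

*Proof.* Put $L=\mu_n^{1/2m}$ and $y(x)=\psi_n(x/L)$. Theorem 4 applies to $y$. It shows in particular that no eigenfunction belonging to $\mu_n$ vanishes at $0$, so the eigenspace is one-dimensional. Since (1) is invariant under reflection, $y(L-x)=\pm y(x)$. This gives the equality in (13).

Suppose that $|y_j(x)|\ge|y_j(0)|$ at an interior point. Then $|y_j|$ attains its maximum at some $a\in(0,L)$. There $y_{j+1}(a)=0$, so
$$y_j(a)^2=W_j(a)<y_j(0)^2,$$
a contradiction. This proves (13). The function $y_{m+j}$ vanishes at both ends, so its modulus has an interior maximum. The second bound in (12), taken at that point, gives (14).

For (15), consider
$$H=y_0^2+2\sum_{i=1}^{m-1}(-1)^iy_{-i}y_i+(-1)^my_{-m}y_m.$$
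Its derivative telescopes to $(-1)^m(y_{-m}y_{m+1}-y_{1-m}y_m)=0$. The functions $y_{-1},\dots,y_{-m}$ vanish at $0$ and $L$. Hence $H\equiv y(0)^2$, and integration by parts gives
$$(-1)^i\int_0^Ly_{-i}y_i=\int_0^Ly^2=L,\qquad i=1,\dots,m.$$
Integrating $H$, we obtain $L\,y(0)^2=2mL$. ∎

The functions $\phi=\psi_n^{(m)}$, $n\ge m$, are the eigenfunctions of the clamped problem
$$(-1)^m\phi^{(2m)}=\mu\phi,\qquad\phi^{(i)}(0)=\phi^{(i)}(1)=0,\quad i=0,\dots,m-1,\tag{16}$$
with the same eigenvalues (cf. [13, (23)]), and $\phi^{(m+j)}=(-1)^m\mu_n\psi_n^{(j)}$. Thus (13) says that $|\phi^{(m+j)}|$ is largest at the end points. This is the form in which the conjecture appears in [10].

From here on, $A_j$ denotes the smallest constant in (3). Put
$$\Pi_j=\prod_{i=1}^j\frac{m^2-i^2}{i},\qquad\Lambda_j=\sqrt{2m}\;\Pi_j\,\mu_m^{-j/2m}.$$

**Theorem 6.** *We have $A_0=\sqrt{2m}$,*
$$\Lambda_j\le A_j\le\frac{4m^2\sqrt j}{m^2-j^2}\,\Lambda_j,\qquad j=1,\dots,m-1,\tag{17}$$
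*and*
$$\sqrt{2m}\,\frac{(2m)!}{m!\,\sqrt{\mu_m}}\le A_m\le\sqrt{2m}.\tag{18}$$

*Proof.* The value of $A_0$ and the upper bound in (18) are contained in Theorem 5.

For the lower bounds, let $0\le j\le m-1$ and
$$h_j(t)=\frac{t^{m-1-j}(1-t)^m}{(m-1-j)!}\sum_{i=0}^j\binom{m-1+i}{i}t^i.$$
This polynomial has degree $2m-1$. Its derivatives of order less than $m$ vanish at $0$ and $1$, except that $h_j^{(m-1-j)}(0)=1$. Integrate $h_j\psi_m^{(m)}$ by parts $m$ times, and use the orthogonality of $\psi_m$ to the polynomials of degree less than $m$. The first eigenfunction $\psi_m^{(m)}$ of (16) has no zero in $(0,1)$ (see [7, Chap. IV]), so we get
$$|\psi_m^{(j)}(0)|=\int_0^1h_j\,|\psi_m^{(m)}|.\tag{19}$$
Since $t^i\ge t^j$ in the sum defining $h_j$,
$$h_j\ge\frac{(m-1)!}{(m-1-j)!}\binom{m+j}{j}h_0=\Pi_jh_0\qquad\text{on }[0,1].$$
Thus $|\psi_m^{(j)}(0)|\ge\Pi_j\sqrt{2m}$, which gives the lower bound in (17). The lower bound in (18) follows from (19) with $j=0$, since $\int_0^1h_0=m!/(2m)!$.

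For the upper bound in (17) we use the elementary inequalities
$$\frac{4^k}{2\sqrt k}\le\binom{2k}{k}\le\frac{4^k}{\sqrt{2k+1}},\qquad k\ge1.$$
The Rayleigh quotient of $P_m(2x-1)$ gives
$$\sqrt{\mu_m}\le\sqrt{2m+1}\,\frac{(2m)!}{m!}\le4^mm!.$$
Let $T(t)=T_m(2t-1)$ be the shifted Chebyshev polynomial. For $n\ge m$ put
$$s=(\mu_m/\mu_n)^{1/2m}\le1,\qquad w(t)=\frac{\psi_n(st)}{2\sqrt{2m}}.$$
By (14) and (15), on $[0,1]$ we have $|w|\le1$ and $|w^{(m)}|\le2^{2m-1}m!=T^{(m)}$.

The classical comparison argument (cf. Matorin [6]) now shows that $|w^{(j)}(0)|\le|T^{(j)}(0)|$. Otherwise some $h=T-\theta w$ with $|\theta|<1$ would satisfy $h^{(j)}(0)=0$. By the alternation of $T$, the function $h$ has $m$ zeros in $(0,1)$. Then $h^{(j)}$ has $m-j+1$ zeros in $[0,1)$, and $h^{(m)}$ has a zero, which is impossible. Finally,
$$|T^{(j)}(0)|=2^j\prod_{i=0}^{j-1}\frac{m^2-i^2}{2i+1}=\frac{m^2}{m^2-j^2}\,\frac{4^j}{\binom{2j}{j}}\,\Pi_j\le\frac{2m^2\sqrt j}{m^2-j^2}\,\Pi_j.$$
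Together with (13), this proves the upper bound. ∎

Böttcher and Widom [3] proved that the first eigenvalue of (16) satisfies $\mu_m\sim\sqrt{8\pi m}\,(4m/e)^{2m}$ as $m\to\infty$. By (17), $A_j$ therefore has exact order $m^{j+1/2}$ for each fixed $j$. If instead $j/m\to t\in(0,1)$, Stirling's formula gives
$$A_j^{1/m}\longrightarrow\frac{(1+t)^{1+t}}{(1-t)^{1-t}(4t)^t}.\tag{20}$$
At $t=1/2$ the limit is $(3/2)^{3/2}$, so the middle constants in Theorem 1 are exponentially large. For $j=m$, (18) yields
$$(1+o(1))\,(2m/\pi)^{1/4}\le A_m\le\sqrt{2m}.$$
We have not determined the exact order of this last constant.

## 5. Pointwise Errors for the Tikhonov Regularizer

Theorem 5 holds for each eigenfunction separately, so we can treat (2) together with other spectral methods and allow for noise. Suppose that we observe $z_n=\hat f_n+\sigma\xi_n$, where the $\xi_n$ are uncorrelated with mean $0$ and variance $1$. We estimate $f^{(j)}$ by
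$$\tilde f^{(j)}(x)=\sum_{n\ge0}g_nz_n\psi_n^{(j)}(x),\qquad j=0,\dots,m-1,\tag{21}$$
where the $g_n$ are fixed real numbers satisfying
$$g_0=\dots=g_{m-1}=1,\qquad g_n=O(\mu_n^{-1/2})\quad(n\to\infty).\tag{22}$$
Tikhonov regularization corresponds to $g_n=(1+\lambda\mu_n)^{-1}$. Its iterates and the truncated expansion also satisfy (22). Since $\mu_n\sim(\pi n)^{2m}$ (cf. [2]), estimate (3) shows that (21) converges in mean square for $f\in H^m[0,1]$. Define
$$R_j(x)=\sup_{|f|_m\le M}\mathbb E\bigl(\tilde f^{(j)}(x)-f^{(j)}(x)\bigr)^2.$$

**Theorem 7.** *Assume (22), and let $M,\sigma\ge0$ and $0\le j\le m-1$. Then*
$$R_j(x)\le R_j(0)=R_j(1),\qquad0<x<1,\tag{23}$$
*with strict inequality if $M>0$. Moreover,*
$$\max_{0\le x\le1}R_0(x)=2m\int_0^1R_0(x)\,dx-m^2\sigma^2.\tag{24}$$

*Proof.* A function $f\in L^2[0,1]$ belongs to $H^m[0,1]$ exactly when $\sum\mu_n\hat f_n^2$ is finite, and this sum is then $|f|_m^2$ (cf. [13, (10)]). Its expansion converges in $H^m$, and hence in $C^{m-1}$. Separating variance from bias, and using the case of equality in the Cauchy–Schwarz inequality, we obtain
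$$R_j(x)=\sigma^2\sum_{n<m}\psi_n^{(j)}(x)^2+\sum_{n\ge m}\gamma_n\psi_n^{(j)}(x)^2,\qquad\gamma_n=\sigma^2g_n^2+\frac{M^2(1-g_n)^2}{\mu_n}.$$
Every derivative of a Legendre polynomial has its largest modulus at the end points [12, Theorem 7.33.1]. This and (13) prove (23). If $M>0$, then $\gamma_n>0$ for large $n$, and the inequality is strict.

Since $\sum_{n<m}(2n+1)=m^2$, formula (15) gives
$$R_0(0)=m^2\sigma^2+2m\sum_{n\ge m}\gamma_n,\qquad\int_0^1R_0=m\sigma^2+\sum_{n\ge m}\gamma_n.$$
Eliminating the sum yields (24). ∎

For exact data, $\sigma=0$, the worst squared error at an end point is thus exactly $2m$ times the mean of the worst squared pointwise errors, for every $\lambda$. The worst function is allowed to depend on the point. For $M=0$, (24) relates the largest variance to the integrated variance.

We close with two sharp inequalities. The first concerns Kolmogorov's optimal subspaces for the class $|f|_m\le1$ in $L^2$ (see [7, Chap. IV]). The second is a uniform counterpart of [13, Theorem 2].

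**Corollary 8.** (a) *If $N\ge m$ and $u\in\operatorname{span}\{\psi_0,\dots,\psi_{N-1}\}$, then*
$$\|u\|_\infty^2\le m(2N-m)\,|u|_0^2,\tag{25}$$
*and equality is attained by some $u\ne0$.*

(b) *If $f\in H^{2m}[0,1]$ satisfies the boundary conditions in (1), then for all $\lambda>0$*
$$\|f-f_\lambda\|_\infty^2\le\frac{2m-1}{2m\sin(\pi/2m)}\,\lambda^{2-1/2m}\,|f|_{2m}^2.\tag{26}$$
*No smaller constant is valid for all such $f$ and all $\lambda$.*

*Proof.* The best constant in (25) is
$$\max_x\sum_{n<N}\psi_n(x)^2=m^2+2m(N-m).$$

Under the hypothesis of (b), $|f|_{2m}^2=\sum\mu_n^2\hat f_n^2$. By (2), (15), and the Cauchy–Schwarz inequality, the supremum of $\|f-f_\lambda\|_\infty^2$ over such $f$ with $|f|_{2m}\le1$ is
$$2m\lambda^2\sum_{n\ge m}(1+\lambda\mu_n)^{-2}.\tag{27}$$
The form domain of (16) is contained in that of the $m$th power of $-D^2$ with Dirichlet conditions, and both forms equal $|u|_m^2$ on it. The min-max principle gives $\mu_n\ge(\pi(n-m+1))^{2m}$. Hence (27) is at most
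$$2m\lambda^2\int_0^\infty\frac{dt}{(1+\lambda(\pi t)^{2m})^2}=\frac{2m-1}{2m\sin(\pi/2m)}\,\lambda^{2-1/2m}.$$
Since $\mu_n\sim(\pi n)^{2m}$, the ratio of (27) to this bound tends to $1$ as $\lambda\to0$. ∎
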